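# Limits of the noise-induced phase synchronization in analytic planar limit cycle oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive the weak-noise Lyapunov exponent of a stable limit cycle, hyperbolic or not, of an analytic dissipative system in the plane. The common noise is additive, white and nondegenerate, with intensity $D$, and the stationary distribution is assumed to concentrate on the cycle. If the cycle has an asymptotic phase, the exponent is negative and obeys the formula of Teramae and Tanaka. If the phase lag of approaching orbits grows as a power of time, the exponent is positive for all small $D$. It then scales as $D^q$, and every rational $q$ in $[1/3,1)$ occurs. When, in addition, the shear has odd order, the long-time statistics of two oscillators become independent as $D\to0$. In the only remaining case, that of a logarithmic lag, both signs occur.

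---

Uncoupled oscillators that receive the same fluctuating input often fall into step. A cortical neuron repeats its spike times when one noisy current is injected again [1], and shared weather correlates separated animal populations [2]. Following the work of Pikovsky [3], Teramae and Tanaka [4] explained why the effect is so common. They showed that the phase reduction gives a Lyapunov exponent proportional to minus the mean square slope of the phase sensitivity (see also [5,6]). They concluded that weak common noise synchronizes limit cycle oscillators whatever their detailed dynamics, provided that this sensitivity is smooth.

Noise can also have the opposite effect when the frequency depends on the amplitude, a property called shear [5,7]. Positive exponents have been proved for a model on a cylinder [8], for the Hopf normal form [9,10], and for nearly conservative systems [11,12]. In these works the instability appears above a threshold of noise or shear, or in a limit where the damping vanishes together with the noise.

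These results leave open whether one fixed stable limit cycle is always synchronized by sufficiently weak noise. A stable cycle need not attract exponentially, as happens where two stable cycles merge with an unstable one, and it then need not have an asymptotic phase [13]. In this study we treat all analytic planar cycles under the two global assumptions stated below. We prove that the formula of [4] holds whenever an asymptotic phase exists, even without exponential attraction. We also show that its conclusion cannot be extended to all stable cycles. For example, the cycle of $\dot z=[\,i|z|^2-(|z|^2-1)^3]z$ attracts every $z\neq0$, yet its exponent is asymptotically $+0.579\,D^{1/3}$, and two copies lose all phase correlation as $D\to0$.

Two identical oscillators in the plane, driven by common noise, obey
$$dX_i=F(X_i)\,dt+\sqrt{2D}\,dW,\qquad i=1,2,\tag{1}$$
where $W$ is a standard planar Wiener process. A linear change of variables brings any positive definite variance matrix to this form. We assume the following throughout.

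(i) $F$ is real analytic, $F$ and $\nabla F$ grow at most polynomially, and $X\cdot F(X)\le -c|X|^2$ for large $|X|$.

(ii) The equation $\dot X=F(X)$ has an asymptotically stable limit cycle $\Gamma$, of period $T$. The stationary probability of lying outside any fixed neighborhood of $\Gamma$ is $O(D^\infty)$.

Here $O(D^\infty)$ means $O(D^p)$ for every $p$, and $c,C$ denote positive constants independent of $D$. By (i), each oscillator has a unique stationary distribution $\mu$, whose moments are bounded uniformly for $D\le1$. Assumption (ii) says that the noise selects $\Gamma$ rather than a competing attractor. It is the usual large deviation estimate [14], and we check it directly in our examples. The synchronizing solution $X_1=X_2$ is linearly stable or unstable according to the sign of
$$\lambda=\lim_{t\to\infty}t^{-1}\log\|J_t\|,$$
where $\dot J=\nabla F(X)J$ along a stationary trajectory. The limit exists almost surely and in mean by the subadditive ergodic theorem.

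In place of the phase reduction we use a normal form. On a thin closed annulus $U$ around $\Gamma=\{r=0\}$ there are smooth coordinates $\theta\in\mathbb R/T\mathbb Z$ and $r$ in which the unperturbed system reads
$$\dot\theta=1+s(r)+O(r^\infty),\qquad \dot r=f(r)+O(r^\infty),\tag{2}$$
with $s(0)=f(0)=0$. The remainders are smooth and vanish to infinite order on $\Gamma$. To see this, take tubular coordinates with $\dot\theta=1+O(r)$, and multiply $r$ by a periodic factor so that $\dot r=-kr+O(r^2)$ with constant $k$. The substitution $\theta\to\theta+h(\theta)r^j$ adds $h'-jkh$ to the coefficient of $r^j$ in $\dot\theta$. The substitution $r\to r+h(\theta)r^{j+1}$ adds the same expression to the coefficient of $r^{j+1}$ in $\dot r$. Periodic choices of $h$ therefore make these coefficients constant for $j=1,2,\dots$ in turn, and Borel's lemma gives Eq. (2).

The return map is analytic and is not the identity, so $f$ vanishes to finite order. Stability then gives
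$$f(r)=-ar^n+\cdots,\qquad s(r)=br^m+\cdots,\tag{3}$$
with $a>0$, $n$ odd, and either $b\ne0$ or $m=\infty$. Hyperbolic cycles have $n=1$. For $n\ge3$, orbits approach $\Gamma$ as $|r|\asymp t^{-1/(n-1)}$. Integrating Eq. (2) thus leaves three possibilities for the lag $\theta(t)-t$ (compare [13]). We list them with the results to be derived.

| Case | Phase lag | Exponent for small $D$ |
|---|---|---|
| $m\ge n$ | converges | negative, Eq. (9) |
| $m\le n-2$ | grows as $t^{1-m/(n-1)}$ | positive, Eq. (13) |
| $m=n-1$ | grows as $\log t$ | either sign, Eq. (15) |

If $m\ge n$, we replace $\theta$ by $\theta-\int_0^r s/f$, which makes $s=0$. Then $\theta$ equals the asymptotic phase up to $O(r^\infty)$.

We regard $Z=\nabla\theta$ and $R=\nabla r$ as functions of $(\theta,r)$. Subscripts denote partial derivatives, and a bar denotes the average over $\theta$ at $r=0$. For $m\geq n$, the restriction of $Z$ to $\Gamma$ is the phase sensitivity. The vector $R$ is a nonvanishing normal to a simple closed curve, so its winding number is $\pm1$. Hence
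$$A=\overline{|R|^2}>0,\qquad B=\overline{|R_\theta|^2}>0,\qquad \overline{R\cdot R_\theta}=0 .$$

We now express $\lambda$ as a stationary average, following Furstenberg and Khasminskii. Let $v=J_tv_0$, where $v_0$ is an independent, uniformly distributed unit vector, and let $\mathcal L$ be the generator of $(X,v)$. The average of $\log|v|$ over $v_0$ differs from $\log\|J_t\|$ by at most $\log2$. Let $\nu$ be a limit point of the time-averaged laws of $X$ and the direction of $v$. Its $X$-marginal is $\mu$, and $\lambda=\int\mathcal L\log|v|\,d\nu$. Also, $\int\mathcal Lg\,d\nu=0$ for smooth $g$ of compact support.

Write $\langle\cdot\rangle$ for the $\nu$-integral over $X\in U$. Call a smooth function $g$ of $X\in U$ and the direction *admissible* if its $C^2$ norm is bounded by a power of $1/D$. Multiplying $g$ by a fixed cutoff and using (ii), we find
$$\langle\mathcal Lg\rangle=O(D^\infty),\qquad \lambda=\langle\mathcal L\log N\rangle+O(D^\infty),\tag{4}$$
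whenever $g$ and $\log(N/|v|)$ are admissible.

On $U$ we have $\mathcal Lr^{2p}\le-cr^{2p+n-1}+CDr^{2p-2}$. Together with Eq. (4) and Hölder's inequality, this gives for every $p$
$$\langle x^{2p}\rangle\le C_p,\qquad x=r/\ell,\qquad \ell=D^{1/(n+1)}.\tag{5}$$
In particular, the remainders in Eq. (2) contribute only $O(D^\infty)$ to the averages below, and we omit them. Taking $g=g(\theta)$ in Eq. (4) shows that $\theta$ becomes uniformly distributed as $D\to0$. Finally, linearizing the Itô equations for $\theta$ and $r$ gives, for the components $\psi=Z\cdot v$ and $\rho=R\cdot v$,
$$\begin{aligned}d\psi&=[s'\rho+D\,\partial_v\Delta\theta]\,dt+\sqrt{2D}\,\partial_vZ\cdot dW,\\ d\rho&=[f'\rho+D\,\partial_v\Delta r]\,dt+\sqrt{2D}\,\partial_vR\cdot dW,\end{aligned}\tag{6}$$
where $\partial_v=\psi\partial_\theta+\rho\partial_r$ and $\Delta$ is the Laplacian in $X$.

We first treat $m\ge n$, so that $s=0$. The phase reduction presumes that $v$ lies along the cycle. For $n\ge3$ the amplitude has no linear restoring force, and this alignment must be proved.

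We shall use the fact that $Z_r$ cannot vanish identically on $\Gamma$. Indeed, differentiating $Z\cdot X_\theta=1$ and $Z\cdot X_r=0$ gives $Z_\theta\cdot X_r=Z_r\cdot X_\theta$. If $Z_r\equiv0$ on $\Gamma$, then $Z_\theta$ is parallel to $Z$, so $Z$ keeps a fixed direction. The velocity $F$ would have a positive component in that direction all around a closed orbit, which is impossible.

With $\tan\alpha=\rho/\psi$, the generator is
$$\mathcal L=\partial_\theta+f\partial_r+f'\sin\alpha\cos\alpha\,\partial_\alpha+D\mathcal M,$$
where $\mathcal M$ is a second order operator with smooth coefficients independent of $D$. Put $\sigma=\sin^2\alpha$ and $g_p=\sigma^p(1-\sigma)$, and fix an integer $p\ge2$. Then
$$\mathcal L\sigma^p=2pf'g_p+D\mathcal M\sigma^p .$$
Here $\mathcal M\sigma^p$ is $\sigma^{p-1}$ times a smooth function, and it equals $-2p|Z_r|^2$ at $\alpha=\pi/2$. Choose a periodic $h$, also divisible by $\sigma^{p-1}$, such that $h_\theta+\mathcal M\sigma^p$ is independent of $\theta$.

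Consider $\mathcal L(\sigma^p+Dh)-2pf'g_p$. Near $\alpha=\pi/2$ it equals
$$D\big[-2p\overline{|Z_r|^2}+O(|r|+|\cos\alpha|+D)\big],$$
and everywhere it is $O(D\sigma^{p-2})$. For $|r|\le\ell^{1/2}$ and small $D$ we therefore have
$$\mathcal L(\sigma^p+Dh)\le-c\,r^{n-1}g_p-cD\sigma^p+CDg_{p-2}.\tag{7}$$
The first term degenerates at $r=0$ when $n\geq3$. We compensate for it with
$$\mathcal L(r^2g_p)=2D|R|^2g_p+O(r^{n+1})\,g_p+O(D|r|)\,\sigma^{p-1}.$$
Subtract $K=\ell^{-1/4}$ times this identity from Eq. (7). The error terms are absorbed, because $K|r|\to0$ and $\sigma^{p-1}\le\sigma^p+g_{p-2}$. The region $|r|>\ell^{1/2}$ has probability $O(D^\infty)$ by Eq. (5). Thus Eq. (4) yields
$$\langle\sigma^p\rangle+K\langle g_p\rangle\le C_p\langle g_{p-2}\rangle+O(D^\infty).\tag{8}$$
Induction over even $p$ gives $\langle g_p\rangle=O(K^{-p/2})$ and $\langle\sigma^p\rangle=O(K^{1-p/2})$. Hence $\sigma$ exceeds any fixed positive number only with probability $O(D^\infty)$.

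In Eq. (4), choose $N$ independent of $D$ and equal to $|\psi|$ where $\sigma\le1/2$. In that region Eq. (6) gives
$$\mathcal L\log N=D\big[(\Delta\theta)_\theta+(\Delta\theta)_r\tan\alpha-|Z_\theta+Z_r\tan\alpha|^2\big],$$
and elsewhere $\mathcal L\log N$ is bounded. In the limit $r$ and $\alpha$ vanish and $\theta$ is uniform, so the first term averages to zero. We obtain, for $m\ge n$,
$$\lambda=-D\,\overline{|Z_\theta|^2}+o(D).\tag{9}$$
This is the formula of [4]. Its coefficient is nonzero, since a constant $Z$ would contradict $Z\cdot F=1$ and $\overline F=0$.

We next consider $m\le n-1$, where no asymptotic phase exists. We balance shear against noise by a rescaling of the type used by Pinsky and Wihstutz [15]. Set
$$\epsilon=\ell^{(n-1-m)/3},\qquad\eta=\epsilon\ell,\qquad\gamma=\frac D{\eta^2}=\ell^{m-1}\eta=D^{(n+2m-1)/(3n+3)},$$
and note that $\ell^{n-1}=\epsilon^2\gamma$. Let $y=\rho/\eta$, and redefine $\alpha$ by $\tan\alpha=y/\psi$. In the slow time $\tau=\gamma t$, with $W$ rescaled accordingly,
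$$\begin{aligned}dx&=-\epsilon^2ax^n\,d\tau+\sqrt2\,\epsilon R\cdot dW,\\ d\psi&=\kappa(x)\,y\,d\tau,\qquad\qquad \kappa(x)=mbx^{m-1},\\ dy&=-\epsilon^2nax^{n-1}y\,d\tau+\sqrt2\,\psi R_\theta\cdot dW.\end{aligned}\tag{10}$$
Here $R$ and $R_\theta$ are evaluated at $(\theta,0)$. By Eqs. (3) and (6) and $\eta\le\ell$, all omitted drift and noise coefficients are bounded by $C\ell(1+|x|)^C$, multiplied by $|\psi|+|y|$ in the last two lines. Equation (5) makes them negligible.

By Eq. (5), the laws of $(\theta,x,\alpha)$ are tight. Take any limit point as $D\to0$, and apply Eq. (4) to three kinds of smooth test functions with compact support. For $g(\theta,x,\alpha)$ we have $\mathcal Lg\to g_\theta$, so in the limit $\theta$ is uniform and independent of $(x,\alpha)$. For $g(x)$ we have $\ell^{1-n}\mathcal Lg\to-ax^ng'+|R|^2g''$, so $x$ has the density
$$P_{\rm st}(x)\propto\exp\Big[-\frac{ax^{n+1}}{(n+1)A}\Big].\tag{11}$$
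For $g(x,\alpha)$, the expression $\gamma^{-1}\mathcal Lg$ is given by Eq. (10), and its coefficients may now be averaged over $\theta$. A law under which the generator of a smooth nonexplosive diffusion has mean zero on all such test functions is stationary [16]. The limiting law of $(x,\alpha)$ is therefore stationary for
$$\begin{aligned}dx&=-\epsilon^2ax^n\,d\tau+\epsilon\sqrt{2A}\,dW_0,\qquad d\psi=\kappa(x)y\,d\tau,\\ dy&=-\epsilon^2nax^{n-1}y\,d\tau+\sqrt{2B}\,\psi\,dW_1,\end{aligned}\tag{12}$$
where $W_0$ and $W_1$ are independent. In this system $\epsilon=0$ if $m\le n-2$, and $\epsilon=1$ if $m=n-1$. With $N^2=\psi^2+y^2$ in Eq. (4), $\lambda/\gamma$ converges along the same sequence to the mean drift of $\log N$ in Eq. (12).

For $m\le n-2$, the variable $x$ is frozen in Eq. (12). For almost every $x$, the conditional law of $\alpha$ is then stationary for the remaining two equations. It is known that the direction in the system $d\psi=y\,d\tau$, $dy=\psi\,dW_1$ has a unique stationary law, and that its exponent is
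$$\lambda_0=\frac{\pi}{2^{1/3}3^{1/6}\,\Gamma_{\rm E}(1/3)^2}=0.2893\ldots,$$
where $\Gamma_{\rm E}$ is Euler's gamma function [15,17]. By scaling, the conditional growth rate is $\lambda_0[2B\kappa(x)^2]^{1/3}$ for $x\ne0$. All limit points give the same value, and we obtain, for $m\le n-2$,
$$\lim_{D\to0}\frac{\lambda}{D^{(n+2m-1)/(3n+3)}}=\lambda_0\,(2Bm^2b^2)^{1/3}\int|x|^{2(m-1)/3}P_{\rm st}(x)\,dx>0.\tag{13}$$
The synchronizing solution is thus unstable at every sufficiently small noise intensity.

For $m=n-1$, rescaling $x$, $y$ and $\tau$ reduces Eq. (12) to
$$\begin{aligned}dx&=-x^nd\tau+\sqrt2\,dW_0,\qquad d\psi=(n-1)\beta x^{n-2}y\,d\tau,\\ dy&=-nx^{n-1}y\,d\tau+\sqrt2\,\psi\,dW_1,\end{aligned}\tag{14}$$
with the single parameter $\beta=(|b|/a)\sqrt{B/A}$. The generator of $(x,\alpha)$ is elliptic on the connected set $\psi\ne0$. On $\psi=0$, the $(n-2)$-fold bracket of $\partial_x$ with the drift supplies the missing direction. By Hörmander's theorem [18] and the strong maximum principle, every stationary law has a smooth density that is positive on $\psi\neq0$. The stationary law is therefore unique. Denoting its mean drift of $\log N$ by $\Lambda_n(\beta)$, we have, for $m=n-1$,
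$$\lambda=\big[\Lambda_n(\beta)+o(1)\big]\,a\,(AD/a)^{(n-1)/(n+1)}.\tag{15}$$

The function $\Lambda_n$ takes both signs. Multiplying $y$ by $\beta^{1/3}$ and $\tau$ by $\beta^{2/3}$ turns Eq. (14) into Eq. (12) with $a=b=A=B=1$ and $\epsilon=\beta^{-1/3}$. The argument for Eq. (13) then shows that $\beta^{-2/3}\Lambda_n(\beta)$ has a positive limit as $\beta\to\infty$.

For small $\beta$ we remove the drift of $\psi$, in the spirit of the mean-return-time phase [19]. In this argument $\mathcal L$ and $P_{\rm st}$ refer to Eq. (14), and constants are independent of $\beta$. Let $c_0$ be the mean of $x^{n-1}$, and put
$$u(x)=\frac1{P_{\rm st}(x)}\int_x^\infty(\xi^{n-1}-c_0)P_{\rm st}(\xi)\,d\xi .$$
This odd function solves $u'-x^nu=c_0-x^{n-1}$. An integration by parts gives $u=O(|x|^{-1})$ and $u'=O(x^{-2})$ at infinity. The variable $w=\psi+\beta uy$ then obeys
$$dw=\sqrt2\,\beta\,(u'y\,dW_0+u\psi\,dW_1).$$
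Take $H=1+\delta e^{-x^2}$ with $\delta>0$ so small that $H''-x^nH'-4nx^{n-1}H\le-c$. This is possible because the first term is negative near zero and the last dominates elsewhere.

Let $Q(V)$ be half the rate of quadratic variation of $V$, so that $\mathcal L\log V=\mathcal LV/V-Q(V)/V^2$. Since $|\psi|\le|w|+C\beta|y|$, Young's inequality gives, for small $\beta$,
$$\mathcal L(Hy^4)\le-cy^4+Cw^4,\qquad Q(Hy^4)\le C(y^8+w^8).$$
Put $V=w^4+\beta^3Hy^4$, $\chi=\beta^3Hy^4/V$ and $Y=w^2Q(w)/V$. Using also $w^2y^2\le\beta^{-3/2}V$, we find
$$\begin{gathered}\mathcal LV/V\le12Y-c\chi+C\beta^3,\qquad Q(V)/V^2\ge15(1-\chi)Y-C\chi^2-C\beta^6,\\ \tfrac12\beta^2u^2(1-\chi)-C\beta^{5/2}\le Y\le C\beta^{1/2}.\end{gathered}$$
Where $\chi$ is below a small constant, we combine the first two inequalities. Elsewhere we use the first, together with $Q(V)\ge0$ and $Y\le C\beta^{1/2}$. In both regions
$$\mathcal L\log V\le-2Y-\tfrac12c\chi+C\beta^3\le-\beta^2u^2+C\beta^{5/2}.$$
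The function $\log(V/N^4)$ of $(x,\alpha)$ is bounded and has polynomially bounded drift, so its mean drift vanishes. Hence, for small $\beta>0$,
$$4\Lambda_n(\beta)\le-\beta^2\int u^2P_{\rm st}\,dx+C\beta^{5/2}<0.\tag{16}$$

So far we have considered infinitesimal separations. We now show that for odd $m\le n-2$ no correlation between the two phases survives the weak-noise limit. This includes $m=1$, the generic situation among nonhyperbolic cycles.

Start Eq. (1) from any two distinct points, which may depend on $D$, and write $X_2-X_1=he$ with $h>0$ and $|e|=1$. The noise cancels in this difference, whose velocity is $h\int_0^1\nabla F(X_1+\xi he)\,e\,d\xi$. Thus $h$ never vanishes, and $(X_1,h,e)$ is a diffusion with coefficients smooth up to $h=0$. Let $\mathcal L$ now be its generator, $\nu$ any limit point of its time-averaged laws, and $\langle\cdot\rangle$ the integral over $X_1,X_2\in U$. Each $X_i$ has law $\mu$ under $\nu$, so Eq. (5) and the first identity in Eq. (4) remain valid. The expectation of $\log h$ is initially finite and is bounded above for all time. Therefore $\int\mathcal L\log h\,d\nu\le0$.

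Put $\theta=\theta_1$, $x=r_1/\ell$, $\psi=\theta_2-\theta_1$ and $y=(r_2-r_1)/\eta$. Near the origin of the cylinder $(\psi,y)$ we use polar coordinates $(N,\alpha)$, retaining the circle of directions at $N=0$. Let $\zeta(N)$ be a smooth cutoff that equals one near zero and is supported in $N<T/2$. Since $\zeta\log N-\log h$ is admissible,
$$\langle\mathcal L(\zeta\log N)\rangle\le O(D^\infty).\tag{17}$$
For bounded $y$, the slow equations are
$$d\psi=\kappa(x)y\,d\tau,\qquad dy=\sqrt2\,[R(\theta+\psi,0)-R(\theta,0)]\cdot dW.\tag{18}$$
The omitted coefficients are $o(1)(1+|x|)^C(|\psi|+|y|)$, so they remain negligible in polar coordinates down to $N=0$.

Let $\nu_0$ be any vague limit point of the laws of these variables as $D\to0$. Mass can be lost only through $|y|\to\infty$. As before, $\nu_0$ is invariant under shifts of $\theta$, and its $x$-marginal is at most $P_{\rm st}\,dx$. Compactly supported test functions $g(y)$ give
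$$\int S(\psi)\,g''(y)\,d\nu_0=0,\qquad S(\psi)=\overline{|R(\theta+\psi,0)-R(\theta,0)|^2}.$$
A finite measure on the line with zero second derivative vanishes, so $S(\psi)=0$ almost everywhere. A loop of winding number $\pm1$ has no period shorter than $T$, and hence $\psi=0$ almost everywhere. Test functions $G(\psi)g(x,y)$ with $G(0)=0$ and $G'(0)=1$ now give $\kappa(x)y=0$, and so $y=0$, almost everywhere.

Thus $\nu_0$ is carried by $N=0$. Test functions $\zeta(N)g(x,\alpha)$ show that it is stationary there for Eq. (12) with $\epsilon=0$. Dividing Eq. (17) by $\gamma$ and passing to the limit gives
$$\int\lambda_0[2B\kappa(x)^2]^{1/3}\,d\nu_0\le0 .$$
It follows that $\nu_0=0$, that is, $|y|\to\infty$ in probability.

Consider finally the scaled frequency mismatch $\Omega=[s(r_2)-s(r_1)]/\gamma$. Because $m$ is odd, $|\Omega|\ge c|x|^{m-1}|y|$, so $|\Omega|\to\infty$ in probability. Up to polynomial factors in $r_1/\ell$ and $r_2/\ell$, the slow-time drift of $\Omega$ is $O(\ell^{m+n-1}/\gamma^2)=O(\epsilon)$ and its noise coefficient is $O(1)$. Also $d\psi=[\Omega+O(\eta^2)]\,d\tau+O(\eta)\cdot dW$. With $\varphi(\Omega)=\Omega/(1+\Omega^2)$ and any smooth periodic $G$, we therefore have
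$$\gamma^{-1}\mathcal L[G(\psi)\varphi(\Omega)]=G'(\psi)\frac{\Omega^2}{1+\Omega^2}+O\big(|\varphi''(\Omega)|+\epsilon\big),$$
again up to such factors. Equations (4) and (5) give $\langle G'(\psi)\rangle\to0$, so $\psi$ becomes uniform. Test functions $g(\theta_1,\theta_2)$ show that the limit is also invariant under a common shift of both phases. Consequently, for odd $m\le n-2$ and any distinct initial states,
$$\text{law of }(X_1,X_2)\text{ under }\nu\ \longrightarrow\ \frac{d\theta_1\,d\theta_2}{T^2}\ \text{ on }\Gamma\times\Gamma\qquad(D\to0).\tag{19}$$
This is the distribution that independent noise sources would produce.

To illustrate these results, we take the polynomial oscillators
$$\dot z=\big[\,i+ib(|z|^2-1)^m-(|z|^2-1)^n\big]z,\qquad z\in\mathbb C,\quad n\text{ odd}.\tag{20}$$
The unit circle attracts every $z\ne0$. The coordinates $\theta=\arg z$ and $r=|z|^2-1$ give Eq. (2) exactly, with $a=2$ and $A=B=4$. The stationary density is proportional to $\exp[-r^{n+1}/(2(n+1)D)]$, so (ii) holds, and (i) is evident. For $n=3$, the choice $m=1$ gives $\lambda\sim2\lambda_0|b|^{2/3}D^{1/3}$ for every $b\ne0$, however small. The choice $m=2$ gives $\beta=|b|/2$, so either sign occurs. The choice $m=3$ restores Eq. (9).

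For $n=2k+1$, the power of $D$ in Eq. (13) is $(k+m)/(3k+3)$ with $1\le m\le2k-1$. These fractions run through all rationals in $[1/3,1)$. Equations (9), (13) and (15) together show that $\lambda=O(D^{1/3})$ for every oscillator satisfying (i) and (ii), and the example shows that this bound is sharp.

Two variations indicate further limits of Eq. (9). First, add $-\delta rz$ with $0<\delta\le1$ to Eq. (20) for $n=3$ and $m=1$, which makes the cycle hyperbolic. Assumption (ii) and Eq. (5) hold uniformly in $\delta$, and Eq. (10) acquires only terms of order $\delta/\gamma$. The law of $x$ is not needed because $\kappa$ is constant. Thus $\lambda\sim2\lambda_0|b|^{2/3}D^{1/3}$ still holds when $D\to0$ and $\delta^3/D\to0$. Smallness of $D$ relative to the frequency therefore cannot ensure synchronization uniformly over this bounded family.

Second, Eq. (9) does not extend to arbitrary dimension. In $\mathbb R^4$, take the product of a Stuart–Landau oscillator with $\dot w=-(1+ib)|w|^2w$. It has a stable cycle with an analytic asymptotic phase. By scaling, the exponent of the second factor is a constant times $D^{1/2}$. This constant is positive for large $b$, since Baxendale proved that it grows as a positive multiple of $b^{2/3}$ [10].

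We briefly compare these results with the closest earlier work. For hyperbolic cycles, Eq. (9) is due to [4] and was rederived with amplitude effects in [6]. It is proved for the Hopf normal form in [10]. The addition here is its validity without exponential attraction, which rests on Eq. (8). The power $1/3$ and the constant $\lambda_0$ are known for nilpotent systems [15,17] and nearly conservative systems [11,12], and for $m=1$ Eq. (13) agrees with the integrand of the formula in [11] evaluated on one orbit. Localized changes of norm appear in [9,11], and a similar passage to limits of stationary laws appears in [12]. In the present problem the dissipative vector field is held fixed, and the noise sets the effective damping $\ell^{n-1}$ through the width of the stationary layer. Its competition with the shear produces the three cases, the powers other than $1/3$, and the decorrelation in Eq. (19).

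In conclusion, for analytic planar oscillators satisfying (i) and (ii), the effect of weak common noise is governed by the phase lag of the unperturbed approach to the cycle. A convergent lag makes the synchronizing solution linearly stable. A power-law lag makes it unstable, and for shear of odd order the two phases become independent in the weak-noise limit. A logarithmic lag gives stability for small $\beta$ and instability for large $\beta$. We have not determined whether $\Lambda_n$ changes sign only once, or whether Eq. (19) also holds for even $m$.

---

[1] Z. F. Mainen and T. J. Sejnowski, Science **268**, 1503 (1995).

[2] B. T. Grenfell et al., Nature **394**, 674 (1998).

[3] A. S. Pikovsky, in *Nonlinear and Turbulent Processes in Physics*, edited by R. Z. Sagdeev (Harwood, 1984), p. 1601.

[4] J. Teramae and D. Tanaka, Phys. Rev. Lett. **93**, 204103 (2004); arXiv:nlin/0406064.

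[5] D. S. Goldobin and A. Pikovsky, Phys. Rev. E **71**, 045201(R) (2005).

[6] D. S. Goldobin, J. Teramae, H. Nakao and G. B. Ermentrout, Phys. Rev. Lett. **105**, 154101 (2010).

[7] K. K. Lin and L.-S. Young, Nonlinearity **21**, 899 (2008).

[8] M. Engel, J. S. W. Lamb and M. Rasmussen, Commun. Math. Phys. **365**, 935 (2019).

[9] D. Chemnitz and M. Engel, Commun. Math. Phys. **402**, 1807 (2023).

[10] P. H. Baxendale, *Lyapunov exponents and shear-induced chaos for a Hopf bifurcation with additive noise*, arXiv:2312.03962.

[11] P. H. Baxendale and L. Goukasian, Ann. Probab. **30**, 101 (2002); P. H. Baxendale, *Instability of a nonlinear oscillator with small friction and small additive noise*, arXiv:2606.11389.

[12] K. Kalgi and S. Punshon-Smith, *Exact small-noise asymptotics of the top Lyapunov exponent for a stochastic Euler triad*, arXiv:2612.22883.

[13] C. Chicone and W. Liu, J. Differential Equations **204**, 227 (2004); F. Dumortier, Proc. Amer. Math. Soc. **134**, 2989 (2006).

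[14] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*, 3rd ed. (Springer, 2012), Chap. 6.

[15] M. A. Pinsky and V. Wihstutz, Stochastics **25**, 43 (1988).

[16] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, 1986), Theorem 4.9.17 (Echeverría's theorem).

[17] S. T. Ariaratnam and W.-C. Xie, Dynam. Stability Systems **5**, 1 (1990).

[18] L. Hörmander, Acta Math. **119**, 147 (1967).

[19] J. T. C. Schwabedal and A. Pikovsky, Phys. Rev. Lett. **110**, 204102 (2013); A. Cao, B. Lindner and P. J. Thomas, SIAM J. Appl. Math. **80**, 422 (2020).
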